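# Minimax Limits for Subtype-Free Causal Effects Across Many Tumor Markers

Claude

*Autonomous unpublished manuscript*

## Abstract

Each binary tumor marker splits a disease into two subtypes, and so defines a pair of Subtype-Free Average Causal Effects (SF-ACEs). Sasson et al. (2022) identified and estimated these effects for one marker under Subtype Monotonicity. In this paper, we study how far their estimators can be improved when $d$ markers are measured on $n$ randomly sampled cases. The target is the vector of subtype shares among exposure-caused cases, which determines the difference-scale SF-ACEs up to a relative error no larger than the disease risk under exposure. We use squared error summed over markers, and assume ignorability, positivity, a known propensity score, and known overall risks with ratio in $(1,2]$.

For every joint distribution of the markers, we prove a minimax lower bound with an absolute constant. The bound trades a cut norm against a variance at the effective sample size $\alpha^2n$, where $\alpha$ is the attributable fraction among exposed cases. If no marker profile has attributable fraction above $\Gamma\alpha$, the bound is attained up to a factor depending only on $\Gamma$ and the positivity constant. A semidefinite program attains it without knowing the marker distribution, apart from an additive term of the order of the sampling variance of the marker frequencies. Over the class of sub-Gaussian marker distributions, we find the minimax rates with no restriction on $\Gamma$. In that class, once $d\ge\alpha^{3/2}n$, Subtype Monotonicity improves on the weaker Disease Monotonicity by at most a constant factor.

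## 1 Introduction

Tumors with the same clinical diagnosis differ in many molecular features, and an exposure may be related to some of these features and not to others. Studies of etiologic heterogeneity therefore often classify the same cases by several markers (Chatterjee, 2004).

Sasson et al. (2022) put such comparisons on a causal footing. Their Subtype-Free Average Causal Effect (SF-ACE) is the effect on one subtype among people who would not develop the other subtype, whether exposed or not. It is identified under Subtype Monotonicity (S-Monotonicity), which forbids the exposure to prevent the disease or to switch its subtype. It is generally not identified under Disease Monotonicity (D-Monotonicity), which allows switching.

In this paper, we consider the SF-ACEs of a whole panel of markers. One could repeat the analysis for each marker. However, all these effects describe the same latent group, the cases caused by the exposure. If this group differs from the other cases on many markers, then those markers must be dependent. The observable joint distribution of the markers therefore limits the heterogeneity that the SF-ACEs can show. We ask how much an estimator can gain from this fact, and how much S-Monotonicity then adds.

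We assume ignorability, positivity, randomly sampled cases, a known propensity score, and known overall risks with ratio in $(1,2]$. The loss is squared error for the subtype shares among exposure-caused cases, summed over markers. Let $\alpha$ be the attributable fraction among exposed cases and $n$ the number of subtyped cases.

Our main result is a finite-sample lower bound that holds for every marker distribution and every estimator, even when S-Monotonicity is true for all markers (Proposition 2). If the attributable fractions of the marker profiles are at most a constant multiple of $\alpha$, the bound is sharp up to a constant. Under the same restriction, it is attained adaptively up to the sampling variance of the marker frequencies (Proposition 4). If a moment condition also holds and $\alpha^2n\ge1$, the answer has a simple form. The ratio of the minimax risk to the best unbiased risk is of the order of the *fraction of marker variance explained by the first $\lceil\alpha^2n\rceil$ principal components* (Proposition 3).

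For sub-Gaussian markers, which include independent ones, we drop the restriction on attributable fractions and obtain the minimax rates under both monotonicity assumptions (Proposition 5).

Section 2 describes the problem, Section 3 sets up the notation, and Section 4 reviews earlier work. Section 5 contains the results. Section 6 gives a numerical illustration and Section 7 discusses limitations. All proofs are in the Appendix.

## 2 Problem description

Sasson et al. (2022) studied smoking and colorectal cancer, with subtypes defined by microsatellite instability (MSI). Their cohorts had about 110,000 participants, but only 419 subtyped tumors. Their estimates imply an overall risk ratio of about 1.28, so that about 22% of exposed cases are attributable to smoking.

Two features of this study guide our formulation. First, overall risks and the propensity score can be learned without tumor tissue, so we treat subtyped cases as the scarce resource. Second, exposure-caused cases are a minority and cannot be recognized individually. As we show, the relevant sample size is then $\alpha^2n$, which is about 20 in that study. A marker panel can easily be larger than this.

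## 3 Preliminaries

Let $A$ be a binary exposure and $X$ the measured confounders. The potential outcome $Y(a)$ equals $\varnothing$ if the person is disease-free under exposure level $a$. Otherwise it is a marker profile $Z(a)\in\{0,1\}^d$. Write $D(a)=\mathbb 1\{Y(a)\ne\varnothing\}$, and let $Y,D,Z$ be the observed values.

We assume consistency, $Y=Y(A)$, and weak ignorability, $A\perp Y(a)\mid X$. We also assume positivity: $e(X)=\Pr(A=1\mid X)$ lies in $[\varepsilon,1-\varepsilon]$ for some $\varepsilon\in(0,1/2]$. The two assumptions of Sasson et al. (2022), imposed on both subtypes of every marker, are as follows.

**Assumption 1** (D-Monotonicity). $D(0)\le D(1)$.

**Assumption 2** (S-Monotonicity). If $D(0)=1$, then $Y(1)=Y(0)$.

Let $\rho_a=\Pr[D(a)=1]$, $\rho=\Pr(D=1)$ and $\Delta=\rho_1-\rho_0$. Throughout, $\rho_0<\rho_1\le2\rho_0$ are fixed, and
$$\alpha=\Delta/\rho_1\in(0,1/2],\qquad m=\alpha^2n .$$
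Let $Q$ be the law of $Z(1)$ given $D(1)=1$. It is identified without monotonicity. Denote its mean by $q$ and its covariance matrix by $\Sigma$. The eigenvalues of $\Sigma$ are $\ell_1\ge\ell_2\ge\cdots$, with $\ell_i=0$ for $i>d$.

Our target is
$$\psi=\mathbb E[Z(1)\mid D(0)=0,\ D(1)=1].$$
For marker $j$, call $\{Z_j=0\}$ subtype 1 and $\{Z_j=1\}$ subtype 2. Under D-Monotonicity, only exposure-caused cases contribute to the effect within a subtype-free stratum. Hence
$$\text{SF-ACE}^{(1)}_{D,j}=\frac{\Delta(1-\psi_j)}{c_{1j}},\qquad \text{SF-ACE}^{(2)}_{D,j}=\frac{\Delta\psi_j}{c_{2j}},\tag{1}$$
where the stratum probabilities $c_{1j},c_{2j}$ lie in $[1-\rho_1,1]$. Under S-Monotonicity, $c_{1j}=1-\rho_1q_j$ and $c_{2j}=1-\rho_1(1-q_j)$. For fixed $Q$, risk bounds for $\psi$ are then risk bounds for the SF-ACEs of either subtype, after multiplication by a factor between $\Delta^2$ and $\Delta^2/(1-\rho_1)^2$.

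Let $\nu$ be the law of $Z(1)$ among exposure-caused cases, and let $f=\nu/Q$. Under D-Monotonicity, $\alpha f(z)=\Pr[D(0)=0\mid Y(1)=z]$ is the attributable fraction of profile $z$. Thus
$$0\le f\le1/\alpha,\qquad \mathbb E_Qf=1,\qquad \psi=q+\mathbb E_Q[f(Z)(Z-q)].\tag{2}$$
For $\Gamma\ge2$, let $\mathcal S(Q,\Gamma)$ be the set of populations that satisfy S-Monotonicity, have marker law $Q$, and have $f\le\Gamma$. Define $\mathcal D(Q,\Gamma)$ in the same way under D-Monotonicity. The choice $\Gamma=1/\alpha$ is no restriction.

The data are $n$ independent draws $(X_i,A_i,Z_i)$ from the law given $D=1$. Estimators may use $e,\rho_0,\rho_1$ and $\rho$. The minimax risk over a model $\mathcal M$ is
$$\mathcal R(\mathcal M)=\inf_{\hat\psi}\sup_{\mathcal M}\mathbb E\|\hat\psi-\psi\|^2,$$
where $\|\cdot\|$ is the Euclidean norm.

## 4 Review of existing approaches

### 4.1 Subtype-free and principal stratum effects

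In our notation, the inverse probability of treatment weighting (IPTW) formula of Sasson et al. (2022) states that, under S-Monotonicity,
$$\psi=\mathbb E[WZ\mid D=1],\qquad W=\frac{\rho}{\Delta}\left\{\frac{A}{e(X)}-\frac{1-A}{1-e(X)}\right\}.\tag{3}$$
It has the same form as the complier mean of a covariate (Abadie, 2003). The estimator $n^{-1}\sum_iW_iZ_i$ is unbiased. By the Cramér–Rao inequality (Section A.1), every estimator that is unbiased over $\mathcal S(Q,2)$ has maximum risk at least
$$(1-\alpha)(2-\alpha)\operatorname{tr}\Sigma/m.\tag{4}$$
Up to a factor depending on $\varepsilon$, IPTW attains (4) when the markers are centered at $q$.

Under D-Monotonicity, the sharp bounds for one marker are trimming bounds (Horowitz and Manski, 1995; Lee, 2009). Semenova (2020) derived the joint identified set for several outcomes, and Mattei et al. (2013) used additional outcomes to sharpen model-based principal stratification. Kang et al. (2023) noted, for unmeasured confounding, that the worst cases for several estimands cannot all occur together. To our knowledge, the minimax risk with many outcomes has not been studied for the SF-ACE.

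### 4.2 Minimax estimation under box constraints

By (2), $\psi$ is a linear image of a function confined to a box. In Gaussian noise, linear estimators of a box-constrained signal are minimax up to a constant (Donoho et al., 1990). For a general linear image, Juditsky and Nemirovski (2018) proved near-optimality up to a factor logarithmic in the number of constraints. Here there can be $2^d$ constraints, one per profile. The logarithm would then be of order $d$, as large as the gain we wish to measure.

We keep their duality between linear estimators and Gaussian priors. We avoid the logarithm by passing the Gaussian prior through a sine and applying the van Trees inequality (Gill and Levit, 1995) in the latent Gaussian variable. Bounded transformations of Gaussian vectors are familiar from Grothendieck-type inequalities (Nesterov, 1998; Alon and Naor, 2006). Chen et al. (2020) used such inequalities to compute estimators that are nearly optimal within a semilinear class.

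Ma et al. (2024) and Verchand et al. (2026) study mean estimation under a related density-ratio constraint. Their target is the mean of the full population, whereas ours is the mean of a small latent component.

## 5 The minimax risk for many markers

For a function $r$ from the support of $Q$ to $\mathbb R^d$, define a Euclidean version of the cut norm,
$$\|r\|_\square=\max_{|u|\le1}\big\|\mathbb E_Q[u(Z)r(Z)]\big\|=\max_{\|v\|\le1}\mathbb E_Q|v^Tr(Z)|,$$
where $u$ ranges over real functions. The central quantity is
$$U_Q(m)=\min_g\Big\{\|Z-q-g(Z)\|_\square^2+\frac1m\mathbb E_Q\|g(Z)\|^2\Big\},\tag{5}$$
with the minimum over $\mathbb R^d$-valued functions. We set $U_Q(0)=\|Z-q\|_\square^2$.

### 5.1 Interpretation of $U_Q$

Definition (5) splits the centered profile into two parts. The part $g(Z)$ is estimated by IPTW and is charged its variance. The remainder is ignored, and is charged the squared bias that a bounded $f$ can produce. The corresponding estimator is
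$$\hat\psi_g=q+\frac1n\sum_{i=1}^nW_i\,g(Z_i).\tag{6}$$
The choice $g(z)=z-q$ gives centered IPTW. The choice $g=0$ treats exposure-caused cases as typical exposed cases.

### 5.2 Identifiability

We begin with two elementary consequences of D-Monotonicity. Let $p=\mathbb E[Z(0)\mid D(0)=1]$, so that $q-p$ is the identified heterogeneity between exposed and unexposed cases. Let $s=\mathbb E[Z(1)-Z(0)\mid D(0)=1]$ be the net switching. In terms of the switching probabilities of Sasson et al. (2022) for marker $j$, $s_j=\lambda_{1j}(1-p_j)-\lambda_{2j}p_j$.

**Proposition 1.** *(a) Under D-Monotonicity,*
$$\|\psi-q\|^2\le\frac{1-\alpha}{\alpha}\,\ell_1,\qquad \|s-(q-p)\|^2\le\frac{\alpha}{1-\alpha}\,\ell_1 .$$
*(b) For every $Q$, $n$ and $\Gamma\ge2$,*
$$U_Q(0)/4\le\mathcal R\{\mathcal D(Q,\Gamma)\}\le\Gamma^2U_Q(0).$$

The bounds in (a) depend on $d$ only through $\ell_1$. In particular, the markers that do not switch must satisfy $\sum_j(q_j-p_j)^2\le\alpha\ell_1/(1-\alpha)$. If $\alpha$ is fixed and $\ell_1/d\to0$, then $\psi_j$ is close to $q_j$ for most markers, and their observed heterogeneity is close to their net switching.

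### 5.3 A lower bound for every marker distribution

**Proposition 2.** *For every $d$, every $Q$ on $\{0,1\}^d$, every $n\ge1$ and every $\Gamma\ge2$,*
$$\frac1{44}\,U_Q(m)\ \le\ \mathcal R\{\mathcal S(Q,\Gamma)\}\ \le\ \max\{\Gamma^2,2/\varepsilon^2\}\,U_Q(m).$$
*The lower bound already holds in a randomized study without covariates in which $Q$ is known.*

The constants do not involve $d$, $n$, $\alpha$ or $Q$. Taking $\Gamma=1/\alpha$ covers the unrestricted model, with an upper constant that then depends on $\alpha$. Together, Propositions 1 and 2 measure the value of S-Monotonicity: for bounded $\Gamma$, it reduces the order of the risk from $U_Q(0)$ to $U_Q(m)$.

To evaluate $U_Q$, let
$$K=\lceil m\rceil,\qquad \bar\ell=(\ell_1+\dots+\ell_K)/K.$$
We call $Q$ *sub-Gaussian with proxy $\Omega$* if $\mathbb E_Q\exp\{v^T(Z-q)\}\le\exp(v^T\Omega v/2)$ for all $v$.

**Proposition 3.** *(a) For every $Q$, $U_Q(m)\le3\bar\ell$. If*
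$$v^T\Sigma v\le\kappa\,\{\mathbb E_Q|v^T(Z-q)|\}^2\quad\text{for all }v,\tag{7}$$
*then also $U_Q(m)\ge\bar\ell/(2\kappa)$.*

*(b) If $Q$ is sub-Gaussian with proxy $\omega\Sigma$, then*
$$c\,\bar\ell\le\mathcal R\{\mathcal S(Q,1/\alpha)\}\le C\log(1/\alpha)\,\bar\ell,$$
*where $c,C>0$ depend only on $\omega$ and $\varepsilon$.*

By Hölder's inequality, (7) holds if every linear score of the markers has kurtosis at most $\kappa$. For $m\ge1$ and fixed $\kappa,\Gamma,\varepsilon$, comparison with (4) gives
$$\frac{\text{minimax risk}}{\text{best unbiased risk}}\asymp\frac{\ell_1+\dots+\ell_K}{\ell_1+\dots+\ell_d}.$$
Unbiased estimation is therefore rate-optimal exactly when the first $K$ principal components explain a fixed fraction of the variance.

Some condition like (7) is needed for this formula. A single marker of frequency $\pi$ has $U_Q(m)\le4\pi^2$, which is much smaller than $\bar\ell$ when $K\pi$ is small. Proposition 2 covers such rare markers as well.

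### 5.4 Estimation

Estimator (6) uses $Q$. To remove this dependence, let $\bar Z$ be the mean profile of all sampled cases, and define
$$\|(r_i)\|_{\square,n}=\max_{u\in[-1,1]^n}\Big\|\frac1n\sum_iu_ir_i\Big\|.$$
Using only $Z_1,\dots,Z_n$, choose vectors $\hat g_1,\dots,\hat g_n$ that minimize, within a factor of two,
$$\big\|(Z_i-\bar Z-g_i)\big\|_{\square,n}^2+\frac1{mn}\sum_i\|g_i\|^2.\tag{8}$$

A semidefinite program suffices. If $R$ is the matrix with rows $r_i^T$, then $\min\{\sum_iy_i:\operatorname{diag}(y)\succeq RR^T/n^2\}$ lies between $\|(r_i)\|^2_{\square,n}$ and $\pi/2$ times that value (Nesterov, 1998). By a Schur complement, the constraint is a linear matrix inequality in $(y,R)$.

The estimator is
$$\hat\psi=\bar Z+\frac1n\sum_i\widetilde W_i\,\hat g_i .\tag{9}$$
Here $\widetilde W$ may be $W$ itself, or any fixed function of $(X,A)$ such that
$$|\widetilde W|\le\frac{2}{\varepsilon\alpha},\qquad \big|\mathbb E(\widetilde W-W\mid Z,D=1)\big|\le\frac{\Gamma}{\varepsilon\sqrt{1+m}}.\tag{10}$$

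**Proposition 4.** *There is an absolute constant $C$ such that, for every $Q$, every population in $\mathcal S(Q,\Gamma)$ and all weights satisfying (10), estimator (9) obeys*
$$\mathbb E\|\hat\psi-\psi\|^2\le C\,\frac{\Gamma^2}{\varepsilon^2}\Big\{U_Q(m)+\frac{\operatorname{tr}\Sigma}{n}\Big\}.$$

The estimator uses neither $Q$ nor $\Gamma$, and $d$ may exceed $n$. The extra term is smaller than (4) by a factor of order $\alpha^2$.

Condition (10) leaves room for weights fitted on independent data. It holds if the inverse propensity weights have relative error at most $\alpha/\sqrt{1+m}$ and $\rho/\Delta$ has relative error at most $1/(3\sqrt{1+m})$. For $m\ge1$, these errors are of order $n^{-1/2}$ and $m^{-1/2}$.

### 5.5 Relaxing the bound on attributable fractions

The gap in Proposition 2 grows with $\Gamma$. We now close it over a class of weakly dependent markers. Fix $\omega\ge1/4$, and let $\mathcal S_\omega$ and $\mathcal D_\omega$ be the unions of $\mathcal S(Q,1/\alpha)$ and $\mathcal D(Q,1/\alpha)$ over all $Q$ that are sub-Gaussian with proxy $\omega I$. By Hoeffding's lemma, every $Q$ with independent markers qualifies. Here $Q$ is unknown and $f$ is unrestricted.

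**Proposition 5.** *For all $d,n\ge1$ and $\alpha\in(0,1/2]$, with constants depending only on $\omega$ and $\varepsilon$,*
$$\mathcal R(\mathcal D_\omega)\asymp\min\Big\{d,\ \frac dn+\log\frac1\alpha\Big\},$$
$$\mathcal R(\mathcal S_\omega)\asymp\min\Big\{d,\ \frac dn+\log\Big(1+\min\Big\{\frac1\alpha,\frac{d}{\alpha^2n}\Big\}\Big)\Big\}.$$

Over this class, the maximum risk of IPTW is of order $d/(\alpha^2n)$. It is rate-optimal when $d\le\alpha^2n$. For larger panels, the ratio $d/(\alpha^2n)$ can be replaced by its logarithm, at the additional cost $d/n$.

When $d\ge\alpha^{3/2}n$, the two rates coincide. They are then attained by the weighted marker frequencies among exposed cases, truncated to $[0,1]$. This estimator uses no unexposed tumor and does not require S-Monotonicity.

## 6 Numerical illustration

The following is arithmetic for a hypothetical panel, calibrated to published estimates. The doubly robust estimates of Sasson et al. (2022) are 161.3 and 37.2 excess cases per 100,000, with risk ratios 1.26 and 1.48. They give $\alpha\approx0.22$ and $m\approx20.5$ for $n=419$. For MSI-high status, they give $q_j\approx0.128$ and $p_j\approx0.111$.

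Consider a randomized study with 200 markers that are uncorrelated under $Q$, each of frequency 0.128. Under S-Monotonicity, (4) shows that every unbiased estimator has worst-case root mean squared error at least 0.087 per marker. Under D-Monotonicity alone, Proposition 1(a) bounds the root mean squared bias of the exposed-case frequencies by 0.044. With the expected 236 exposed cases, their total error is at most about 0.05.

Proposition 1(a) also shows that at most about 110 of these markers can have the heterogeneity estimated for MSI without switching.

## 7 Discussion

With many markers, the accuracy attainable for subtype-free effects is governed by the marker distribution and by the effective sample size $\alpha^2n$. Both can be assessed without any assumption about switching. Under the conditions of Section 5, they indicate whether unbiased estimation can be much improved, and whether S-Monotonicity adds much to D-Monotonicity.

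Our guarantees concern error summed over a panel. They do not improve inference for one prespecified marker such as MSI, and they do not cover the risk ratio scale. The upper bounds assume that subtyped cases are a random sample of all cases. The lower bounds remain valid in any larger model that contains ours, including one with unknown nuisance parameters.

We have not optimized the constants, and we do not claim that the factor $\Gamma^2$ is best possible. For an arbitrary marker distribution with unrestricted attributable fractions, we do not obtain a characterization with constants free of $\alpha$.

## Appendix

- Section A.1 constructs the populations used in the lower bounds and records two basic inequalities.
- Sections A.2–A.6 prove Propositions 1–5.

## A Proofs

Write $r_g(z)=z-q-g(z)$ and $L=\log(1/\alpha)$. Let $M$ be the law of $Z$ among observed cases. Expectations involving $W$ are taken among cases.

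### A.1 Auxiliary results

**Two constructions.** Fix $Q$ and a function $f$ with $0\le f\le1/\alpha$ and $\mathbb E_Qf=1$. Take no covariates, and let $A$ be an independent fair coin. Generate the potential outcomes as follows.

- With probability $1-\rho_1$, set $Y(0)=Y(1)=\varnothing$.
- With probability $\Delta$, set $Y(0)=\varnothing$ and draw $Z(1)$ from $fQ$.
- With probability $\rho_0$, set $D(0)=D(1)=1$ and draw $Z(1)$ from $(1-\alpha f)Q/(1-\alpha)$.

The exposed-case law is $Q$, and $\nu=fQ$. In the *S-construction*, set $Z(0)=Z(1)$ in the last group. S-Monotonicity holds, and one sampled case $(A,Z)$ has law
$$P_f(1,z)=\frac{Q(z)}{2-\alpha},\qquad P_f(0,z)=\frac{\{1-\alpha f(z)\}Q(z)}{2-\alpha}.\tag{A.1}$$
In the *D-construction*, draw $Z(0)$ independently from $Q$ instead. D-Monotonicity holds, and the law of the data does not depend on $f$.

To obtain (4), use the S-construction with $f=1+t(Z_j-q_j)$ for small $|t|$. At $t=0$, the derivative of $\psi_j$ is $\Sigma_{jj}$ and the Fisher information is $m\Sigma_{jj}/\{(1-\alpha)(2-\alpha)\}$. Apply the Cramér–Rao inequality and sum over $j$.

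**The weights.** Under S-Monotonicity,
$$\varepsilon Q\le M\le2Q,\qquad |W|\le\frac1{\varepsilon\alpha},\qquad \mathbb E(W\mid Z=z)=\frac{f(z)Q(z)}{M(z)}.\tag{A.2}$$
Indeed, $\rho_0\le\rho\le\rho_1\le2\rho_0$, and
$$\{A=1,Y(1)=z\}\subseteq\{Y=z\}\subseteq\{Y(1)=z\}.$$
Thus $\varepsilon\rho_1Q\le\rho M\le\rho_1Q$, which gives the first claim. The second follows from $\rho\le\rho_1$. For the third, ignorability and S-Monotonicity give
$$\mathbb E[W\mathbb 1\{Z=z\}]=\frac{\Pr[Y(1)=z]-\Pr[Y(0)=z]}{\Delta}=\nu(z).$$

**Sub-Gaussian markers.** Suppose D-Monotonicity holds and $Q$ has proxy $\Omega$. Jensen's inequality and $\nu\le Q/\alpha$ give $t\,v^T(\psi-q)\le L+t^2v^T\Omega v/2$ for all $t$. Optimizing over $t$,
$$\{v^T(\psi-q)\}^2\le2L\,v^T\Omega v.\tag{A.3}$$

### A.2 Proof of Proposition 1

(a) By (2), $v^T(\psi-q)=\operatorname{Cov}_Q(f,v^TZ)$ and $\operatorname{Var}_Qf\le1/\alpha-1$. The Cauchy–Schwarz inequality gives the first bound. Splitting exposed cases by $D(0)$ gives $q=\alpha\psi+(1-\alpha)(p+s)$. Hence
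$$s-(q-p)=-\frac{\alpha}{1-\alpha}(\psi-q),$$
and the second bound follows.

(b) By (2), the constant estimator $q$ has error at most $\Gamma\|Z-q\|_\square$. Conversely, let $u$ attain the cut norm, and put $f_\pm=1\pm(u-\mathbb E_Qu)/2\in[0,2]$. The two D-constructions have the same data law, and their targets are at distance $\|Z-q\|_\square$. Every estimator therefore has risk at least $U_Q(0)/4$ at one of them. ∎

### A.3 Proof of Proposition 2

**Upper bound.** By (A.2), estimator (6) has bias $-\mathbb E_Q[fr_g]$, whose norm is at most $\Gamma\|r_g\|_\square$. Its total variance is at most
$$\frac1n\mathbb E[W^2\|g(Z)\|^2]\le\frac{2}{\varepsilon^2m}\mathbb E_Q\|g\|^2.$$
Take the minimizer in (5).

**Lower bound, Step 1: duality.** Let $N$ be the size of the support of $Q$, and let $\mathcal C$ be the compact convex set of $N\times N$ correlation matrices. Define
$$\Phi(g,C)=\sum_{z,z'}Q(z)Q(z')\,C_{zz'}\,r_g(z)^Tr_g(z')+\frac1m\mathbb E_Q\|g\|^2 .$$
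This function is continuous, convex in $g$ and affine in $C$. The cut norm is attained at a sign vector $u$, and $uu^T\in\mathcal C$. By Sion's minimax theorem,
$$U_Q(m)\le\inf_g\max_{C\in\mathcal C}\Phi(g,C)=\max_{C\in\mathcal C}\inf_g\Phi(g,C).$$

Write a maximizing matrix as $C_{zz'}=a(z)^Ta(z')$, with unit vectors $a(z)\in\mathbb R^N$. Put
$$B=\mathbb E_Q[(Z-q)a(Z)^T],\qquad G=\mathbb E_Q[a(Z)a(Z)^T].$$
The first term of $\Phi$ is the squared Frobenius norm of $\mathbb E_Q[r_ga^T]$. For $g(z)=mB(I+mG)^{-1}a(z)$, this matrix equals $B(I+mG)^{-1}$. The second term equals $\operatorname{tr}\{B(I+mG)^{-1}mG(I+mG)^{-1}B^T\}$. Adding them,
$$U_Q(m)\le\operatorname{tr}\{B(I+mG)^{-1}B^T\}.\tag{A.4}$$

**Step 2: a bounded prior.** Let $\xi$ be standard normal in $\mathbb R^N$, and define
$$u_\xi(z)=\sin\{a(z)^T\xi\},\qquad f_\xi=1+\tfrac14(u_\xi-\mathbb E_Qu_\xi)\in[\tfrac12,\tfrac32].$$
For every $\xi$, the S-construction with $f_\xi$ belongs to $\mathcal S(Q,2)$. Its target is $\psi(\xi)=q+\frac14\mathbb E_Q[u_\xi(Z)(Z-q)]$. Since $a(z)$ is a unit vector, $\mathbb E\cos\{a(z)^T\xi\}=\exp(-1/2)$. The mean Jacobian is therefore
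$$J:=\mathbb E\nabla\psi(\xi)=\tfrac14\exp(-1/2)\,B.\tag{A.5}$$

Let $\mathcal I(\xi)$ be the Fisher information of one case. We have $1-\alpha f_\xi\ge1/4$ and $2-\alpha\ge3/2$. By (A.1), for every $y\in\mathbb R^N$,
$$y^T\mathcal I(\xi)y=\frac{\alpha^2}{2-\alpha}\,\mathbb E_Q\frac{(y^T\nabla f_\xi)^2}{1-\alpha f_\xi}\le\frac{8\alpha^2}{3}\cdot\frac{\operatorname{Var}_Q\{y^Ta\cos(a^T\xi)\}}{16}\le\alpha^2y^TGy.$$
Thus $n\mathcal I(\xi)\preceq mG$.

**Step 3: the van Trees argument.** Let
$$\Lambda=-\xi+\sum_i\nabla\log P_{f_\xi}(A_i,Z_i)$$
be the score of the joint density of $\xi$ and the data. The sum has conditional mean zero given $\xi$, so
$$H:=\mathbb E\Lambda\Lambda^T=I+n\,\mathbb E\mathcal I(\xi)\preceq I+mG.$$
By Jensen's inequality, we may assume that $\hat\psi$ is not randomized. The sample space is finite, and $\psi(\xi)$, $P_{f_\xi}$ and their derivatives are bounded. Integration by parts in $\xi$ therefore gives $\mathbb E[\{\hat\psi-\psi(\xi)\}\Lambda^T]=J$.

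Expand $\mathbb E\|\hat\psi-\psi(\xi)-JH^{-1}\Lambda\|^2\ge0$ and use (A.5) and (A.4):
$$\mathbb E\|\hat\psi-\psi(\xi)\|^2\ge\operatorname{tr}(JH^{-1}J^T)\ge\frac{\operatorname{tr}\{B(I+mG)^{-1}B^T\}}{16\exp(1)}\ge\frac{U_Q(m)}{44}.$$
The maximum risk is at least this Bayes risk. ∎

### A.4 Proof of Proposition 3

(a) If $m\ge1$, let $\Pi$ project onto the first $\min(K,d)$ eigenvectors of $\Sigma$. If $m<1$, let $\Pi=0$. Put $g(z)=\Pi(z-q)$. In both cases,
$$\|(I-\Pi)\Sigma(I-\Pi)\|_{\mathrm{op}}\le\bar\ell,\qquad \mathbb E_Q\|g\|^2/m\le2\bar\ell.\tag{A.6}$$
By the Cauchy–Schwarz inequality, $\|r_g\|_\square^2\le\bar\ell$. Hence $U_Q(m)\le3\bar\ell$.

Now let $g$ be arbitrary. Let $v$ be $K^{-1/2}$ times a sum of the first $\min(K,d)$ unit eigenvectors, with independent random signs. Then $\|v\|\le1$ and $v^T\Sigma v=\bar\ell$. The average of $\mathbb E_Q(v^Tg)^2$ over the signs is at most $\mathbb E_Q\|g\|^2/K$. For some choice of signs, (7) therefore gives
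$$\sqrt{\bar\ell/\kappa}\le\mathbb E_Q|v^Tr_g|+\mathbb E_Q|v^Tg|\le\|r_g\|_\square+\sqrt{\mathbb E_Q\|g\|^2/m}.$$
Squaring and minimizing over $g$ proves the lower bound.

(b) Sub-Gaussianity bounds the kurtosis of every linear score by a constant depending on $\omega$, so (7) holds. Part (a) and Proposition 2 give the lower bound.

For the upper bound, use (6) with $g(z)=\Pi(z-q)$. By (A.3) and (A.6), its squared bias $\|(I-\Pi)(\psi-q)\|^2$ is at most $2\omega L\bar\ell$. Its variance is at most $4\bar\ell/\varepsilon^2$, and $L\ge\log2$. ∎

### A.5 Proof of Proposition 4

Here $\lesssim$ hides absolute constants. Put $b=\Gamma/\varepsilon$ and $u_i=\mathbb E(\widetilde W_i\mid Z_i)$. By (A.2) and (10), $|u_i|\le2b$. Write $\hat\psi-\psi=T_1-T_2+T_3$, where
$$T_1=\frac1n\sum_i(\widetilde W_i-u_i)\hat g_i,\qquad T_2=\frac1n\sum_iu_i(Z_i-\bar Z-\hat g_i),$$
$$T_3=\bar Z+\frac1n\sum_iu_i(Z_i-\bar Z)-\psi.$$

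**The terms $T_1$ and $T_2$.** Let $\hat V$ be the value of (8) at $\hat g$. Given $Z_1,\dots,Z_n$, the summands of $T_1$ are independent and centered. Its conditional second moment is thus at most $4\varepsilon^{-2}(mn)^{-1}\sum_i\|\hat g_i\|^2$. Also, $\|T_2\|\le2b\|(Z_i-\bar Z-\hat g_i)\|_{\square,n}$. Therefore
$$\mathbb E\|T_1-T_2\|^2\lesssim b^2\,\mathbb E\hat V.$$

Let $g$ minimize (5), and put $r_i=r_g(Z_i)$. Evaluate (8) at $g_i=g(Z_i)-n^{-1}\sum_jg(Z_j)$. The residuals are $r_i-\bar r$, and $\|\bar r\|\le\|(r_i)\|_{\square,n}$. Hence
$$\hat V\le8\|(r_i)\|_{\square,n}^2+\frac2{mn}\sum_i\|g(Z_i)\|^2 .$$

We have $\|(r_i)\|_{\square,n}=\max_{\|v\|\le1}n^{-1}\sum_i|v^Tr_i|$. Let $\tau_i$ be independent random signs. Symmetrization (van der Vaart and Wellner, 1996, Lemma 2.3.1) and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) each cost a factor of two in $L_2$, so
$$\mathbb E\max_{\|v\|\le1}\Big|\frac1n\sum_i|v^Tr_i|-\mathbb E_M|v^Tr_g|\Big|^2\le16\,\mathbb E\Big\|\frac1n\sum_i\tau_ir_i\Big\|^2=\frac{16}{n}\mathbb E_M\|r_g\|^2.$$
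Since $M\le2Q$,
$$\mathbb E_M|v^Tr_g|\le2\|r_g\|_\square,\qquad \mathbb E_M\|r_g\|^2\le4\operatorname{tr}\Sigma+4\mathbb E_Q\|g\|^2.$$
Using $m\le n$, we conclude that $\mathbb E\hat V\lesssim U_Q(m)+\operatorname{tr}\Sigma/n$.

**The term $T_3$.** Let $\mu=\mathbb E_MZ$. Then $\mathbb E_M\|Z-\mu\|^2\le2\operatorname{tr}\Sigma$, and (A.2) gives $\psi-\mu=\mathbb E[W(Z-\mu)]$. Thus
$$T_3=\Big\{\frac1n\sum_iu_i(Z_i-\mu)-\mathbb E[\widetilde W(Z-\mu)]\Big\}+(1-\bar u)(\bar Z-\mu)+\mathbb E[(\widetilde W-W)(Z-\mu)].$$
The first two terms have second moments $\lesssim b^2\operatorname{tr}\Sigma/n$. For the last term, every unit vector $v$ satisfies
$$\mathbb E_M|v^T(Z-\mu)|\le2\,\mathbb E_M|v^T(Z-q)|\le4\|Z-q\|_\square.$$
Moreover,
$$\|Z-q\|_\square\le\|r_g\|_\square+(\mathbb E_Q\|g\|^2)^{1/2}\le\sqrt{(1+m)U_Q(m)}.$$
By (10), the last term of $T_3$ has norm at most $4b\sqrt{U_Q(m)}$. ∎

### A.6 Proof of Proposition 5

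Put $x=d/m$. Constants may now depend on $\omega$ and $\varepsilon$.

#### A.6.1 Lower bounds

We use a standard information bound. Let $\tau$ be uniform on $\{-1,1\}^d$, and suppose that $\psi_j=(1+\tau_jb_j)/2$ for fixed numbers $b_j\ge b\ge0$. If $\mathrm{MI}$ is the mutual information between $\tau$ and the data, then
$$\text{Bayes risk}\ge b^2(d-2\,\mathrm{MI})/4.\tag{A.7}$$
Indeed, the Bayes risk is $\sum_jb_j^2(1-\mathbb E\bar\tau_j^2)/4$, where $\bar\tau_j$ is the posterior mean. By Pinsker's inequality, $\mathbb E\bar\tau_j^2$ is at most twice the information about $\tau_j$. These informations sum to at most $\mathrm{MI}$, because the $\tau_j$ are independent.

We also use that $\mathrm{MI}$ is at most $n$ times the largest Kullback–Leibler divergence of a single case from any fixed reference law.

**The term $d/n$.** Use the S-construction with $f=1$ and independent markers of means $(1+\tau_jb)/2$, where $b^2=1/(4n)$. The divergence from the law with uniform markers is at most $db^2$. So $\mathrm{MI}\le d/4$, and (A.7) gives risk at least $d/(32n)$ in both models.

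**The logarithmic terms.** Let $Q$ be uniform, and let $h\le d$ be a positive integer with $2^h\le1/\alpha$. Partition the markers into $h$ nonempty blocks of size at most $2d/h$. Put $y_j=\tau_j(2z_j-1)$ and, for $w\in[0,1]$,
$$F_\tau(z)=\prod_{\text{blocks }\mathcal B}\Big\{1+\operatorname{sgn}\Big(\sum_{j\in\mathcal B}y_j\Big)\Big\},\qquad f_\tau=1-w+wF_\tau,$$
with $\operatorname{sgn}0=0$. Then $\mathbb E_QF_\tau=1$ and $0\le F_\tau\le2^h$. Hence $f_\tau\le1/\alpha$ and $\operatorname{Var}_Qf_\tau\le w^2(2^h-1)$.

Suppose marker $j$ lies in a block of size $k$ with sum $S$. By symmetry, $\mathbb E_Q[F_\tau y_j]=\mathbb E|S|/k$. This is at least $(3k)^{-1/2}$, by Hölder's inequality and $\mathbb ES^4\le3k^2$. Thus (A.7) applies with $b^2=w^2h/(6d)$.

For $\mathcal D_\omega$, use the D-construction with $w=1$ and $h=\min\{d,\lfloor\log_2(1/\alpha)\rfloor\}$. Then $\mathrm{MI}=0$, and the risk is at least $h/24\gtrsim\min(d,L)$.

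For $\mathcal S_\omega$, use the S-construction, with reference law $P_1$ given by $f\equiv1$. By (A.1),
$$\mathrm{MI}\le n\max_\tau\chi^2(P_{f_\tau}\,\|\,P_1)\le\frac{m\,w^2(2^h-1)}{(1-\alpha)(2-\alpha)}\le\frac43\,m\,w^2(2^h-1).$$
If $w^2(2^h-1)\le x/8$, then $\mathrm{MI}\le d/6$ and the risk is at least $w^2h/36$. We choose $w$ and $h$ as follows.

- If $x\le8$, take $h=1$ and $w^2=x/8$. The risk is at least $x/288\gtrsim\log(1+x)$.
- If $x>8$, put $\beta=\min(1/\alpha,1+x/8)\ge2$, and take $w=1$ and $h=\min\{d,\lfloor\log_2\beta\rfloor\}$. Since $1+\min(1/\alpha,x)\le8\beta\le\beta^4$, we have $h\gtrsim\min[d,\log\{1+\min(1/\alpha,x)\}]$.

Combining these bounds with $d/(32n)$ proves both lower bounds.

#### A.6.2 Upper bounds

Projection onto $[0,1]^d$ cannot increase the loss, and it caps the loss at $d$. It therefore suffices to attain the second term of each minimum. Let
$$\hat q=\frac1n\sum_i\frac{\rho A_iZ_i}{\rho_1e(X_i)}.$$
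Under D-Monotonicity, the weights lie in $[0,1/\varepsilon]$ and have mean one. Also, $\hat q$ is unbiased for $q$, so $\mathbb E\|\hat q-q\|^2\le d/(\varepsilon n)$. By (A.3), $\|\psi-q\|^2\le2\omega L$. This proves the bound for $\mathcal D_\omega$. It also proves the bound for $\mathcal S_\omega$ when $x\ge\alpha^{-1/2}$, since the logarithm is then at least $L/2$.

When $x\le2$, IPTW has risk at most $x/\varepsilon^2\lesssim\log(1+x)$, and $x\le1/\alpha$. It remains to attain risk $\lesssim\log(1+x)$ when $2<x<\alpha^{-1/2}$.

**The estimator.** Put $t_0=\sqrt{8\omega\log x}$ and $t_1=\sqrt{8\omega L}>t_0$. Define
$$\phi(y)=\int_{t_0}^{t_1}\big(\mathbb 1\{y>1+t\}-\mathbb 1\{y<-1-t\}\big)\,dt,\qquad \hat\phi(v)=\frac1n\sum_iW_i\,\phi\{v^T(Z_i-\hat q)\}.$$
Let $\hat\eta$ minimize $\max_{\|v\|=1}|v^T\eta-\hat\phi(v)|$ over $\|\eta\|\le1+t_1$, and set $\hat\psi=\hat q+\hat\eta$.

**Reduction to halfspaces.** Let $\mathcal E$ be the event $\|\hat q-q\|\le1$. On $\mathcal E$, the vector $\psi-\hat q$ is feasible, so
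$$\|\hat\psi-\psi\|\le2\max_{\|v\|=1}|v^T(\psi-\hat q)-\hat\phi(v)|.$$
We have $|y-\phi(y)|\le1+t_0+(|y|-1-t_1)_+$. We also have $\nu\le Q/\alpha$ and $Q\{v^T(Z-q)>t\}\le\exp\{-t^2/(2\omega)\}$. Holding $\hat q$ fixed, it follows that on $\mathcal E$,
$$\big|v^T(\psi-\hat q)-\mathbb E_\nu\phi\{v^T(Z-\hat q)\}\big|\le1+t_0+\frac2\alpha\int_{t_1}^\infty \exp\Big(-\frac{t^2}{2\omega}\Big)dt\lesssim1+t_0.$$

Define
$$\Xi(t)=\max_{\mathcal H}\Big|\frac1n\sum_iW_i\mathbb 1\{Z_i\in\mathcal H\}-\nu(\mathcal H)\Big|,$$
where $\mathcal H$ ranges over open halfspaces with $Q(\mathcal H)\le\exp\{-t^2/(2\omega)\}$. On $\mathcal E$, both halfspaces $\{z:\pm v^T(z-\hat q)>1+t\}$ belong to this class. Therefore
$$\|\hat\psi-\psi\|\,\mathbb 1_{\mathcal E}\lesssim1+t_0+\int_{t_0}^{t_1}\Xi(t)\,dt.\tag{A.8}$$

**The stochastic term.** We use the following maximal inequality. Suppose a finite class of functions is bounded by one and has second moments at most $\sigma^2\le1$. Suppose its $L_2$ covering numbers at radius $\delta\in(0,1]$, under every probability measure, are at most $(A_0/\delta)^V$, where $A_0\ge3$ and $V\ge1$. Then the largest deviation of a sample mean from its expectation has $L_2$ norm at most an absolute constant times
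$$\sigma\sqrt{\frac{V\log(A_0/\sigma)}n}+\frac{V\log(A_0/\sigma)}n .$$
Corollary 5.1 of Chernozhukov et al. (2014) gives this for the first moment. The Hoffmann-Jørgensen inequality (Ledoux and Talagrand, 1991, Theorem 6.20) bounds the $L_2$ norm by a constant times the sum of the first moment and $1/n$.

Apply the inequality to the functions $\varepsilon\alpha W\mathbb 1\{Z\in\mathcal H\}$. Halfspaces have VC dimension $d+1$, and $|\varepsilon\alpha W|\le1$. We may thus take $A_0$ absolute and $V\lesssim d$ (van der Vaart and Wellner, 1996, Theorem 2.6.4). By (A.2), we may take $\sigma^2=2\exp\{-t^2/(2\omega)\}$, which is below one for $t\ge t_0$.

On $[t_0,t_1]$, we have $\sigma\sqrt{\log(A_0/\sigma)}\lesssim\sqrt\sigma$ and $\log(A_0/\sigma)\lesssim L$. Hence
$$\{\mathbb E\,\Xi(t)^2\}^{1/2}\lesssim\sqrt x\,\exp\Big(-\frac{t^2}{8\omega}\Big)+\alpha xL.$$
Since $\exp\{-t_0^2/(8\omega)\}=1/x$ and $\alpha x\le\sqrt\alpha$, the integral of this bound over $[t_0,t_1]$ is $\lesssim x^{-1/2}+\sqrt\alpha\,L^{3/2}\lesssim1$. By (A.8) and Minkowski's inequality,
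$$\mathbb E\big[\|\hat\psi-\psi\|^2\mathbb 1_{\mathcal E}\big]\lesssim1+\log x\lesssim\log(1+x).$$

**The complement of $\mathcal E$.** Markov's inequality gives
$$\Pr(\mathcal E^c)\le\mathbb E\|\hat q-q\|^2\le\alpha^2x/\varepsilon\le\alpha^{3/2}/\varepsilon.$$
We always have $\|\hat\psi-\psi\|\le\|\hat q-q\|+1+t_1+\sqrt{2\omega L}$. So $\mathcal E^c$ contributes $\lesssim\alpha^{3/2}(1+L)\lesssim1$ to the risk. Since $x>2$, this is absorbed in $\log(1+x)$. ∎
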